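\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{fullpage}
\usepackage{parskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{obs}[thm]{Observation}
\newtheorem{remark}[thm]{Remark}
\newenvironment{proof}{{\bf Proof.}  }{\hfill$\blacksquare$}

\title{The critical initial coupling for an all-to-all Kuramoto model with Hebbian interactions.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider $N$ all-to-all coupled Kuramoto oscillators whose couplings follow a Hebbian rule with damping $\alpha$. Bronski, He, Li, Liu, Sponseller and Wolbert showed that doubling the angles identifies the fixed points of this model, and their stability, with those of the classical Kuramoto model. We ask how strong the couplings must be at the start for the network to reach a fixed point whenever one exists. For oscillators started in phase with a common coupling $\gamma_0$, we prove that $\gamma_0\ge 1/\alpha$ is enough, for every $N$, every $\alpha$ and every frequency vector. The critical constant $c_N$ in a condition $\gamma_0>c_N/\alpha$ valid for all $\alpha$ lies in $[1/\sqrt2,1)$. It equals $1/\sqrt2$ for $N=2$ and is strictly larger for large $N$. If $\alpha^2\ge 2N$, every $\gamma_0\ge0$ is enough. From almost all other initial phases the network also locks whenever a fixed point exists, provided the initial couplings are sufficiently large and nearly equal in ratio.
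\end{abstract}

{\bf A network of oscillators that learns can possess a stable phase-locked state and never find it, because oscillators that drift apart lose the couplings that would hold them together. We show that this cannot happen to an all-to-all Hebbian network that starts in phase and fully trained. Such a network survives every sudden detuning for which a locked state exists, however slowly it learns, and no phase difference overshoots its final value. The reason is that, once the couplings are eliminated, the gaps between neighboring phases obey a comparison principle. The same principle extends the angle doubling correspondence from fixed points to an inequality between trajectories.}

\section{Introduction}

The Kuramoto model with Hebbian interactions on the complete graph is
\begin{equation}
\frac{d\theta_i}{dt}=\omega_i+\sum_{j\ne i}\gamma_{ij}\sin(\theta_j-\theta_i),\qquad
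\frac{d\gamma_{ij}}{dt}=\cos(\theta_i-\theta_j)-\alpha\gamma_{ij}.
\label{eqn:Hebb}
\end{equation}
Here $N\ge2$, $\alpha>0$ and $\gamma_{ij}=\gamma_{ji}$, and we use the rotating frame in which $\sum\omega_i=0$. We say that a solution {\em locks} if it converges to a fixed point, and that $\omega$ is {\em feasible} if a fixed point exists.

Bronski et al.~\cite{BHLLSW} showed that the map $\theta\mapsto2\theta$ carries the fixed points of (\ref{eqn:Hebb}) to those of the classical model
\begin{equation}
\frac{d\phi_i}{dt}=\omega_i+\frac1{2\alpha}\sum_j\sin(\phi_j-\phi_i),
\label{eqn:Kur}
\end{equation}
and that it preserves the number of unstable directions. They also computed the {\em in-phase solution}, the one with
\[
\theta_i(0)=0,\qquad \gamma_{ij}(0)=\gamma_0,
\]
for $N=3$ and $\alpha=0.3$. It appeared to lock for all feasible $\omega$ when $\gamma_0=3$, but only for some when $\gamma_0=1$. The initial coupling has no counterpart in (\ref{eqn:Kur}), so the correspondence cannot explain this. It raises the question of whether there is a critical initial coupling above which {\em every} feasible frequency vector locks, and of how it depends on $N$ and $\alpha$.

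The closest earlier results known to us are the following.
\begin{itemize}
\item Seliger, Young and Tsimring \cite{SYT} studied the model and noted the doubling of angles in locked clusters. For two oscillators and slow learning, they found by a phase plane analysis that the outcome depends on whether the initial coupling exceeds its value at the unstable fixed point.
\item For nonidentical oscillators, Ha, Noh and Park \cite{HNP} bounded the eventual phase diameter; see also \cite{HLLP} on fast learning. Convergence results for identical oscillators are in \cite{HNP,GMT,YK}. Ba\v{c}i\'c et al.~\cite{Bacic} give sufficient conditions for a stable locked state to exist in an adaptive network.
\item For the classical model the feasible set is known exactly \cite{MS,VM}. The convergence theorems of \cite{DB,HR} assume instead that the coupling exceeds a multiple of the range of the frequencies, which is in general a stronger condition.
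\end{itemize}
For $N\ge3$ we know of no convergence theorem for (\ref{eqn:Hebb}) that reaches the boundary of the feasible set. The difficulty is that the stable fixed point merges with a saddle there, so its basin contains no neighborhood of it.

Let $c_N$ be the infimum of the numbers $c\ge0$ such that the in-phase solution locks for all $\alpha>0$, all $\gamma_0\ge c/\alpha$ and all feasible $\omega$. We prove that
\begin{equation}
\frac1{\sqrt2}\le c_N<1,\qquad c_2=\frac1{\sqrt2},\qquad c_3\le0.8,\qquad \liminf_{N\to\infty}c_N>\frac1{\sqrt2}.
\label{eqn:summary}
\end{equation}
Section 2 contains the upper bounds, the comparison with trajectories of (\ref{eqn:Kur}), and the extension to almost all initial phases for large, nearly equal couplings. Section 3 contains the examples that give the lower bounds.

\section{Main Results}

We write $x_{ij}=x_i-x_j$ for vectors $x$, and $D(x)=\max_{i,j}x_{ij}$. Let $X\subset\mathbb R^N$ be the space of vectors with mean zero. Put
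\[
g_{ij}=\alpha\gamma_{ij},\qquad G=\alpha\gamma_0,\qquad \nu=\frac{\alpha\omega}N,\qquad \kappa=\frac{\alpha^2}N,
\]
and use $Nt/\alpha$ as the new time. The equations become
\begin{equation}
\dot\theta_i=\nu_i-\frac1N\sum_{j\ne i}g_{ij}\sin\theta_{ij},\qquad \dot g_{ij}=\kappa(\cos\theta_{ij}-g_{ij}).
\label{eqn:scaled}
\end{equation}
The mean phase is conserved, so we take $\theta\in X$. The couplings are bounded along every solution. In the inner product $\theta\cdot\theta'+(N\kappa)^{-1}\sum_{i<j}g_{ij}g'_{ij}$, the system is the gradient flow of
\begin{equation}
H=-\nu\cdot\theta-\frac1{4N}\sum_{i<j}\cos2\theta_{ij}+\frac1{2N}\sum_{i<j}(g_{ij}-\cos\theta_{ij})^2.
\label{eqn:H}
\end{equation}
At a fixed point the Hessian of $H$ in the direction $(u,\eta)$ is
\begin{equation}
Q(u)+\frac1N\sum_{i<j}(\eta_{ij}+u_{ij}\sin\theta_{ij})^2,\qquad Q(u)=\frac1N\sum_{i<j}u_{ij}^2\cos2\theta_{ij}.
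\label{eqn:Hess}
\end{equation}
This is the Schur complement reduction of \cite{BHLLSW}. We will eliminate the couplings along a whole trajectory, by solving the linear equation for $g_{ij}$.

\begin{obs}
Let $B(x,y)_i=\frac1N\sum_j\sin x_{ij}\cos y_{ij}$. The phases of the in-phase solution satisfy $\dot\theta=\nu-\mathcal B[\theta]$, where
\[
\mathcal B[\theta](t)=Ge^{-\kappa t}B(\theta(t),0)+\int_0^t\kappa e^{-\kappa(t-s)}B(\theta(t),\theta(s))\,ds.
\]
The fixed points are given by $B(\theta,\theta)=\nu$, and angle doubling is the identity $B(x,x)=\frac12B(2x,0)$.
\end{obs}

Let $\mathcal F$ be the compact set of feasible $\nu$, and let $r(\theta)=|\frac1N\sum_je^{2\mathrm i\theta_j}|$. The first lemma collects classical facts \cite{MS,VM}. We prove them in the form that we need on the boundary of $\mathcal F$.

\begin{lem}\label{lem:fp}
Let $\nu\in\mathcal F$, and let $r^*$ be the largest value of $r$ at a fixed point. Then $r^*>2\max|\nu_i|$, and $r^*$ is attained at the point $\theta^*\in X$ given by
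\[
2\theta_i^*=\psi_i+\mathrm{const},\qquad \psi_i=\arcsin(2\nu_i/r^*)\in(-\pi/2,\pi/2).
\]
This point depends continuously on $\nu\in\mathcal F$. At $\theta^*$ the form $Q$ is nonnegative on $X$, and it can vanish only on multiples of $v$, the projection of $(\tan\psi_i)$ to $X$.
\end{lem}

\begin{proof}
At a fixed point write $\frac1N\sum e^{2\mathrm i\theta_j}=re^{\mathrm i\Psi}$. Then $2\nu_i=r\sin(2\theta_i-\Psi)$ and $r=\frac1N\sum\cos(2\theta_i-\Psi)$. Hence $\Phi(r^2)\ge0$, where
\[
\Phi(\rho)=\frac1N\sum_i\sqrt{\rho-4\nu_i^2}-\rho,\qquad \rho\ge4\max\nu_i^2.
\]
This function is strictly concave, has infinite slope at the left endpoint, and tends to $-\infty$. Its largest zero $\rho^*$ is therefore interior, is at least $r^2$, and is the only zero at which $\Phi'\le0$. If we define $\psi$ using $r^*=\sqrt{\rho^*}$, then $\frac1N\sum e^{\mathrm i\psi_j}=r^*$, so $\psi/2$ is a fixed point. The inequality $\Phi'(\rho^*)\le0$ keeps each square root above $1/(2N)$. Thus the conditions $\Phi=0$, $\Phi'\le0$ pass to limits in $\nu$, which gives continuity.

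The inequality $\Phi'(\rho^*)\le0$ can also be written $\frac1N\sum\sin^2\psi_i/\cos\psi_i\le r^*$. Add a constant to $u$ so that $\sum u_i\cos\psi_i=0$. Then
\[
Q(u)=r^*\sum u_i^2\cos\psi_i-\frac1N\Big(\sum u_i\sin\psi_i\Big)^2,
\]
and the last claim follows from the Cauchy--Schwarz inequality and its equality case.
\end{proof}

We call $p^*(\nu)=(\theta^*,g^*)$, with $g^*_{ij}=\cos\theta^*_{ij}$, the {\em principal fixed point}. Note that $D(\theta^*)<\pi/2$.

From now on we label the oscillators so that $\nu_1\le\dots\le\nu_N$. Then $\theta^*$ lies in the convex set
\[
\mathcal C=\{x\in X: x_1\le\dots\le x_N\le x_1+\pi/2\}.
\]
We use two systems of coordinates on $X$, the gaps and the tail sums:
\[
d_k(x)=x_{k+1}-x_k,\qquad S_k(x)=\sum_{i>k}x_i,\qquad 1\le k<N.
\]
They are dual, since $x\cdot y=\sum_kd_k(x)S_k(y)$. Write $\le_d$ and $\le_S$ for the two coordinatewise orders. The first implies the second, and on $\mathcal C$ the second is majorization. The diameter $D=\sum d_k=S_1+S_{N-1}$ is monotone on $\mathcal C$ for both.

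The next lemma is the key point. The sign pattern of a graph Laplacian in gap coordinates was used for spectral seriation by Atkins, Boman and Hendrickson \cite{ABH}. In our problem it applies to the present phases and, with the opposite sign, to the remembered ones.

\begin{lem}\label{lem:sign}
Let $x,y\in\mathcal C$. In either system of coordinates, the off-diagonal entries of $-\partial_xB(x,y)$ and all entries of $-\partial_yB(x,y)$ are nonnegative.
\end{lem}

\begin{proof}
For symmetric weights $w$ let $(L_wu)_i=\frac1N\sum_jw_{ij}u_{ij}$. Applying $L_w$ to the indicator vector of $\{i>l\}$ shows that its matrix in gap coordinates is
\[
M_{kl}=\frac1N\begin{cases}
\sum_{j>l}(w_{kj}-w_{k+1,j}) & k<l,\\
\sum_{j\le k}w_{k+1,j}+\sum_{j>k}w_{kj} & k=l,\\
\sum_{j\le l}(w_{k+1,j}-w_{kj}) & k>l.
\end{cases}
\]
We have $\partial_xB=L_w$ with $w_{ij}=\cos x_{ij}\cos y_{ij}$. These weights do not increase when the interval between $i$ and $j$ is enlarged, so $M_{kl}\le0$ for $k\ne l$. We have $-\partial_yB=L_w$ with $w_{ij}=\sin x_{ij}\sin y_{ij}$. These weights are nonnegative and do not decrease when the interval is enlarged, so all $M_{kl}\ge0$. Since $L_w$ is symmetric, its matrix in the dual coordinates is $M^T$.
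\end{proof}

In particular $B(x,y)$ is nonincreasing in $y\in\mathcal C$ for both orders. Also $B(x,0)\ge_d0$ for $x\in\mathcal C$, because the sine is increasing on $[-\pi/2,\pi/2]$. We can now argue as in the theory of cooperative systems \cite{Smith}.

\begin{lem}[Comparison]\label{lem:comp}
Let $G\ge0$, and let $\preceq$ be either order. Suppose that $\bar\theta:[0,\infty)\to\mathcal C$ is a supersolution, meaning that it is $C^1$, that $D(\bar\theta(t))<\pi/2$, and that $\dot{\bar\theta}\succeq\nu-\mathcal B[\bar\theta]$. Then the in-phase solution satisfies $\theta(t)\in\mathcal C$ and $\theta(t)\preceq\bar\theta(t)$ for all $t\ge0$.
\end{lem}

\begin{proof}
Let $T\le\infty$ be the first time at which $D(\theta)=\pi/2$. We first show that the phases stay ordered before $T$. If the $\nu_i$ are distinct, all gaps are positive for small $t>0$. If $x,y\in\mathcal C$ and $d_k(x)=0$, then
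\[
d_k(B(x,y))=\frac1N\sum_j\sin x_{kj}\,(\cos y_{k+1,j}-\cos y_{kj})\le0,
\]
since each term is nonpositive. At the first positive time at which a gap vanishes, its derivative would therefore be at least $d_k(\nu)>0$, which is impossible. The case of repeated frequencies follows by continuous dependence on compact subintervals of $[0,T)$.

Write $u=\bar\theta-\theta$ in the coordinates that define $\preceq$. Then $u(0)\ge0$. By Lemma \ref{lem:sign} and the convexity of $\mathcal C$, on $[0,T)$ we have
\[
\dot u(t)=A(t)u(t)+\int_0^tC(t,s)u(s)\,ds+f(t),
\]
where $A$ and $C$ are bounded, $A$ is nonnegative off the diagonal, and $C,f\ge0$. For large $\Lambda$, the function $e^{\Lambda t}u(t)$ solves an equation of the same form with all coefficients nonnegative. Picard iteration gives $u\ge0$. If $T$ were finite, we would get $D(\theta(T))\le D(\bar\theta(T))<\pi/2$, a contradiction.
\end{proof}

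\begin{lem}\label{lem:conv}
Let $\nu\in\mathcal F$. A solution of (\ref{eqn:scaled}) converges to $p^*$ if $\theta(t)\in\mathcal C$ and $\theta(t)\le_S\theta^*$ for all $t\ge0$. The same is true if $D(\theta^*)\le\pi/4$ and $D(\theta(t))\le\pi/4$ for all $t\ge0$.
\end{lem}

\begin{proof}
The solution is a bounded orbit of a gradient flow, so all its limit points are fixed points. Let $x$ be the phase vector of one of them. It suffices to show that $x=\theta^*$.

In the first case write $\psi=2\theta^*+c$. Then $2x+c$ is majorized by $\psi$. The cosine is strictly concave on $[\psi_1,\psi_N]$, so Karamata's inequality gives
\[
r(x)\ge\frac1N\sum\cos(2x_i+c)\ge\frac1N\sum\cos\psi_i=r^*,
\]
and the second inequality is strict unless $x=\theta^*$. Since $r^*$ is maximal, $x=\theta^*$.

In the second case, pairing $B(x,x)-B(\theta^*,\theta^*)=0$ with $x-\theta^*$ gives
\[
\sum_{i<j}(x_{ij}-\theta^*_{ij})(\sin2x_{ij}-\sin2\theta^*_{ij})=0.
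\]
Each term is positive unless $x_{ij}=\theta^*_{ij}$.
\end{proof}

It remains to construct supersolutions. Fix $\nu\in\mathcal F$. The constant function $\theta^*$ is a supersolution exactly when
\begin{equation}
G\,B(\theta^*,0)\succeq\nu.
\label{eqn:static}
\end{equation}

{\em Strong initial coupling.} Let $G\ge1$. Since $B(\theta^*,0)\ge_dB(\theta^*,\theta^*)=\nu\ge_d0$, condition (\ref{eqn:static}) holds in the gap order. Hence $0\le_d\theta(t)\le_d\theta^*$, and the solution converges to $p^*$.

Next fix $\tau>0$. For $x\in\mathcal C$ we have
\[
Ge^{-\kappa\tau}B(x,0)+\int_0^\tau\kappa e^{-\kappa(\tau-s)}B(x,\theta(s))\,ds\le_d G\,B(x,0).
\]
Splitting the integral in $\mathcal B[\theta](t+\tau)$ at $s=\tau$ then shows that $t\mapsto\theta(t+\tau)$ is a supersolution. So every gap is nondecreasing in time.

Finally let $y$ solve $\dot y=\nu-B(y,y)$ with $y(0)=0$. When $G=1$ we have $g_{ij}-\cos\theta_{ij}=O(1/\kappa)$, so $\theta\to y$ locally uniformly as $\kappa\to\infty$ with $\nu$ fixed. Thus $0\le_dy(s)\le_dy(t)\le_d\theta^*$ for $s\le t$. For every $\kappa$ and every $G\ge1$, it follows that $\mathcal B[y](t)\ge_dB(y(t),y(t))$. So $y$ is a supersolution and $\theta\le_dy$. In the original time $y(t)=\frac12\phi(2t)$, where $\phi$ solves (\ref{eqn:Kur}) with $\phi(0)=0$.

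{\em Fast learning.} Let $0\le G\le1$ and $G+\kappa\ge2$. Put
\[
\lambda(t)=1-e^{-\kappa t},\qquad m(t)=1-(1-G)e^{-\kappa t},\qquad \bar\theta=\lambda\theta^*.
\]
The total weight in $\mathcal B$ is $m$, so $\mathcal B[\bar\theta]\ge_dmB(\lambda\theta^*,\theta^*)$. For $|a|\le\pi/2$,
\[
\frac d{da}\big[(\sin a-m\sin\lambda a)\cos a\big]
=(\cos a-m\lambda\cos\lambda a)\cos a-(\sin a-m\sin\lambda a)\sin a\le1-m\lambda.
\]
Integrate from $\theta^*_{kj}$ to $\theta^*_{k+1,j}$ and average over $j$. This gives
\[
\nu-mB(\lambda\theta^*,\theta^*)\le_d(1-m\lambda)\theta^*\le_d(2-G)e^{-\kappa t}\theta^*\le_d\dot{\bar\theta}.
\]
Again $0\le_d\theta(t)\le_d\theta^*$, and the solution converges to $p^*$.

{\em Initial coupling slightly below $1/\alpha$.} Here we use majorization. Suppose that
\begin{equation}
G\le1\quad\text{and}\quad\frac G{\sqrt2}-\frac12\ \ge\ \Big(\Big\lfloor\frac{N^2}4\Big\rfloor-1\Big)\Big(\frac{2(1-G)}3\Big)^{3/2}.
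\label{eqn:c}
\end{equation}
In particular $G\ge1/\sqrt2$. Assume first that $D(\theta^*)\ge\pi/4$. We have
\[
N\,S_k\big(GB(\theta^*,0)-\nu\big)=\sum_{j\le k<i}\sin\theta^*_{ij}\,(G-\cos\theta^*_{ij}).
\]
This sum has at most $\lfloor N^2/4\rfloor$ terms. The term $(i,j)=(N,1)$ is at least $G/\sqrt2-1/2$. Since $\sin a\le\sqrt{2(1-\cos a)}$, each other term is at least
\[
-\max_{b\ge0}\sqrt{2b}\,(1-G-b)=-\big(2(1-G)/3\big)^{3/2}.
\]
So (\ref{eqn:static}) holds for $\le_S$, and the solution converges to $p^*$.

Now assume that $D(\theta^*)<\pi/4$ and $\nu\ne0$, the case $\nu=0$ being trivial. As long as $D(\theta^*(\sigma\nu))<\pi/4$, the form $Q$ is definite, and so $\sigma\nu$ is interior to $\mathcal F$. By continuity and the compactness of $\mathcal F$, there is a $\sigma>1$ with $\sigma\nu\in\mathcal F$ and $D(\theta^*(\sigma\nu))=\pi/4$. The constant $\theta^*(\sigma\nu)$ is a supersolution for $\sigma\nu$, and hence for $\nu\le_S\sigma\nu$. Thus $D(\theta(t))\le\pi/4$, and the second part of Lemma \ref{lem:conv} applies.

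Together these three cases prove the main result, which we state in the original variables.

\begin{thm}\label{thm:main}
Consider (\ref{eqn:Hebb}) with $\theta_i(0)=0$ and $\gamma_{ij}(0)=\gamma_0\ge0$. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $\alpha\gamma_0\ge1$;
\item[(b)] $\alpha\gamma_0+\alpha^2/N\ge2$;
\item[(c)] $G=\alpha\gamma_0$ satisfies (\ref{eqn:c}).
\end{itemize}
Then the solution locks if and only if $\omega$ is feasible, and its limit is then the principal fixed point. For feasible $\omega$, in cases (a) and (b), no phase difference $|\theta_i-\theta_j|$ ever exceeds its limit. In case (a) each of them is moreover nondecreasing, and
\[
|\theta_i(t)-\theta_j(t)|\le\tfrac12|\phi_i(2t)-\phi_j(2t)|,
\]
where $\phi$ solves the classical model (\ref{eqn:Kur}) with $\phi(0)=0$.
\end{thm}

Condition (\ref{eqn:c}) holds on $[1/\sqrt2,1]$ when $N=2$, on $[0.8,1]$ when $N=3$, and on some interval $[1-\varepsilon_N,1]$ with $\varepsilon_N>0$ for every $N$. This gives the upper bounds in (\ref{eqn:summary}).

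We turn to general initial phases. These need not be ordered like the frequencies, so Lemma \ref{lem:comp} does not apply. We show instead that the convergence in case (a) survives perturbation, even on the boundary of $\mathcal F$. In that case $g_{ij}(t)-g^*_{ij}\ge(G-1)e^{-\kappa t}$, with equality when $\nu_i=\nu_j$. So the in-phase solution satisfies the closed conditions
\begin{equation}
0\le_d\theta\le_d\theta^*,\qquad g_{ij}\ge g^*_{ij}\ \text{ for all } i\ne j,\qquad g_{ij}-g^*_{ij}\le g_{1N}-g^*_{1N}\ \text{ if }\nu_i=\nu_j.
\label{eqn:cone}
\end{equation}

\begin{lem}\label{lem:robust}
Let $\nu\in\mathcal F$, and let $z^0\ne p^*(\nu)$ be a state whose forward orbit satisfies (\ref{eqn:cone}). For every $\nu'\in\mathcal F$ close enough to $\nu$, the solution from every state close enough to $z^0$ converges to $p^*(\nu')$. The two neighborhoods can be chosen independently of each other.
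\end{lem}

\begin{proof}
The orbit of $z^0$ converges to $p^*(\nu)$ by Lemma \ref{lem:conv}. If $Q$ is definite, this point is a hyperbolic sink, and the claim follows from the continuity of $p^*$.

Otherwise $\nu\ne0$. By (\ref{eqn:Hess}) and Lemma \ref{lem:fp}, the kernel of the Hessian is spanned by the unit vector $e$ in the direction $(v,-v_{ij}\sin\theta^*_{ij})$. The last sum in (\ref{eqn:H}) vanishes to fourth order along $e$. The third derivative of $H$ along $e$ is therefore a positive multiple of $-\sum_{i<j}v_{ij}^3\sin2\theta^*_{ij}$, which is negative.

For some $\mu>0$ and all feasible $\nu'$ near $\nu$, the Hessian at $p^*(\nu')$ has one eigenvalue $\lambda'\in[0,\mu]$, with unit eigenvector $e'$ near $e$, and its other eigenvalues are at least $2\mu$. Write a state as $p^*(\nu')-\sigma e'+w$ with $w\perp e'$. Taylor expansion gives, uniformly in $\nu'$,
\[
\dot\sigma=-\lambda'\sigma-b'\sigma^2+O(|\sigma||w|+|w|^2+|\sigma|^3),\qquad
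\frac{d|w|}{dt}\le-2\mu|w|+O(\sigma^2+|w|^2),
\]
with $b'\ge b>0$. Where $\sigma>0$ is small and $q=|w|/\sigma$ is bounded, it follows that
\begin{equation}
\dot q\le-\mu q+O(\sigma).
\label{eqn:q}
\end{equation}
Choose $q_0$ small, and then $\sigma_0$ small. In the set $\{0<\sigma<\sigma_0,\ q<q_0\}$ we have $\dot\sigma\le-b\sigma^2/2$, and by (\ref{eqn:q}) this set is forward invariant. Every orbit in it converges to $p^*(\nu')$. Membership is an open condition on the state and on $\nu'\in\mathcal F$, so it is enough to show that the orbit of $z^0$ enters the set when $\nu'=\nu$.

Along that orbit $\sigma$ is a positive multiple of
\[
\sum_kS_k(v)\,d_k(\theta^*-\theta)+\frac1{N\kappa}\sum_{i<j}(g_{ij}-g^*_{ij})\,v_{ij}\sin\theta^*_{ij}.
\]
Every $S_k(v)$ is positive, and $v_{ij}\sin\theta^*_{ij}>0$ when $\nu_i\ne\nu_j$. By (\ref{eqn:cone}), $\sigma$ is at least a positive constant times the distance to $p^*$. So $\sigma>0$ and $q$ is bounded. Since $\sigma\to0$, (\ref{eqn:q}) gives $q\to0$.
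\end{proof}

Let $\mathcal U\subset\mathbb T^N$ be the set of initial phases from which the classical model with $\omega=0$ converges to an in-phase state. It is well known that $\mathcal U$ is open, contains every configuration lying in an open half circle, and has full measure \cite{WS}.

\begin{thm}\label{thm:generic}
Fix $N$, $\alpha$ and a compact set $K\subset\mathcal U$. There are $\Gamma,\delta>0$, independent of $\omega$, with the following property. If
\[
\theta(0)\in K,\qquad \gamma_0\ge\Gamma,\qquad |\gamma_{ij}(0)-\gamma_0|\le\delta\gamma_0,
\]
then the solution of (\ref{eqn:Hebb}) locks if and only if $\omega$ is feasible. Its limit on the torus is then a rotation of the principal fixed point.
\end{thm}

\begin{proof}
Otherwise there are counterexamples with $G_n\to\infty$, $\delta_n\to0$ and feasible frequencies $\nu^{(n)}\to\nu$. Relabel so that $\nu$ is nondecreasing. Let $(\theta,g)$ be the $n$th counterexample, and let $(\tilde\theta,\tilde g)$ be the in-phase solution with frequency $\nu$ and initial coupling $G_n$. With $\ell(t)=G_ne^{-\kappa t}$, write
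\[
g_{ij}=\ell(1+\epsilon_{ij})+h_{ij},\qquad \tilde g_{ij}=\ell+\tilde h_{ij}.
\]
Here the $\epsilon_{ij}$ are constants with $|\epsilon_{ij}|\le\delta_n$. The functions $h$ and $\tilde h$ solve the coupling equation with zero initial data, so they are bounded by $1$. Define $T_n$ by $\ell(T_n)=8$. For large $n$, all couplings are at least $\ell/2\ge4$ on $[0,T_n]$.

In the time $G_nt$, the phase equation converges on bounded intervals to the classical model with zero frequencies. Since $K\subset\mathcal U$ is compact, there are times $t_n\to0$ at which the phases lie in an arc of length less than $1$. Lift and rotate them so that $\theta\in X$ and $D(\theta(t_n))<1$. Comparing the largest and smallest phases gives, for either solution on $[t_n,T_n]$,
\[
\dot D\le1-\frac\ell2\sin D\qquad\text{while }D\le1.
\]
Here we used that feasible frequencies are at most $\frac12$ in absolute value, and derivatives of maxima are upper right derivatives. For $\tilde\theta$ the inequality holds from time $0$. Thus both diameters stay at most $1$. Since $D(\tilde\theta)$ is nondecreasing by Theorem \ref{thm:main}, we also get $\ell\sin D(\tilde\theta)\le2$.

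The difference $u=\theta-\tilde\theta$ satisfies
\[
\dot u_i=\nu^{(n)}_i-\nu_i-\frac1N\sum_jw_{ij}u_{ij}-\frac1N\sum_j(\ell\epsilon_{ij}+h_{ij}-\tilde h_{ij})\sin\tilde\theta_{ij},
\]
with weights $w_{ij}\ge4\cos1>2$. Put $a=D(u)$ and $b=\max|h_{ij}-\tilde h_{ij}|$. Uniformly on $[t_n,T_n]$,
\[
\dot a\le-2a+\tfrac12b+o(1),\qquad \dot b\le\kappa(a-b).
\]
So the derivative of $a+b/\kappa$ is at most $-a-b/2+o(1)$. Since $a,b\le2$ and $T_n-t_n\to\infty$, the distance between the two states at time $T_n$ tends to zero.

Along a subsequence both states converge to some $z^0$. The forward orbit of $z^0$ inherits (\ref{eqn:cone}) from the in-phase solutions, and $z^0\ne p^*$ because its couplings are at least $4$. By Lemma \ref{lem:robust}, the $n$th solution converges to $p^*(\nu^{(n)})$ for large $n$. This is a contradiction.
\end{proof}

\begin{remark}
The correspondence of \cite{BHLLSW} holds on every graph, but Theorem \ref{thm:main} does not. On the cycle of length nine, let the increments of the doubled angles be $88^\circ,88^\circ,-56^\circ$, repeated three times. This gives an exponentially stable fixed point for a frequency vector of period three. The in-phase solution has period three in the vertex index at all times. If it locked, its doubled increments would tend to $a,b,-a-b$ with
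\[
\sin a=\sin b,\qquad \sin a+\sin(a+b)=\sin88^\circ+\sin56^\circ>1.82.
\]
But $\sin a=\sin b$ makes the left side equal to $\sin a$ or to $\sin a+\sin2a<1.77$. So this solution does not lock for any $\gamma_0$.
\end{remark}

\section{Examples}

We now prove the lower bounds in (\ref{eqn:summary}). Oscillators with equal frequencies remain together along the in-phase solution, so we can work with a few groups. The first example makes quantitative the two-oscillator picture of \cite{SYT}.

\begin{thm}\label{thm:two}
Let $N\ge2$ and $G\ge0$, and suppose that $\max(G,2\kappa)<(1-2\kappa)/\sqrt2$. There is a frequency vector with an exponentially stable fixed point for which the in-phase solution does not lock. In particular $c_N\ge1/\sqrt2$.
\end{thm}

\begin{proof}
Take two groups whose frequencies $\nu_i$ differ by $f>0$. Their phase difference $x$ and mutual coupling $g$ satisfy
\[
\dot x=f-g\sin x,\qquad \dot g=\kappa(\cos x-g).
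\]
For $f<\frac12$ there is a fixed point with $0<x<\pi/4$. By (\ref{eqn:Hess}) it is exponentially stable in the full system.

For $f=\frac12$ the function $W=g-2\kappa\sin x$ satisfies
\[
\dot W=-\kappa g(1-\sin2x),
\]
and the fixed points have $|W|=(1-2\kappa)/\sqrt2$. Choose $W_0$ strictly between this number and $\max(G,2\kappa)$. The compact annulus $\{|W|\le W_0\}$ contains the initial point and no fixed point. Near its boundary $g$ and $W$ have the same sign, so $|W|$ is nonincreasing there. It cannot be constant there on an interval of time, since that would force $x$, and then $g$, to be constant. Hence the time-one map sends the annulus into its interior. This property and the absence of fixed points persist for $f$ slightly below $\frac12$.
\end{proof}

For the values $N=3$ and $\alpha=0.3$ used in \cite{BHLLSW}, we have $\kappa=0.03$. Theorem \ref{thm:main} shows that every feasible frequency vector locks when $\gamma_0\ge8/3$. Theorem \ref{thm:two} shows that some do not when $0\le\gamma_0\le2.2$. This proves both numerical observations quoted in the introduction.

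One might expect two groups to be the worst case, so that $c_N=1/\sqrt2$ for all $N$. This is false. A small group just short of its own threshold can overshoot and relax so slowly that a slightly faster oscillator is lost in the meantime.

\begin{thm}\label{thm:three}
There are $\varepsilon,\kappa>0$ such that, for all large $N$, the in-phase solution with $G=1/\sqrt2+\varepsilon$ fails to lock for some feasible frequency vector.
\end{thm}

\begin{proof}
Take groups $0,1,2$ containing fractions $m_0,m_1,m_2$ of the oscillators. Let $y$ and $x$ be the phases of groups $1$ and $2$ relative to group $0$. Let $a,g,h$ be the couplings of the pairs $01$, $02$ and $12$. Choose the frequencies so that $(y,x)=(\beta,\xi)$ is a fixed point, which makes them feasible. With
\[
A=a\sin y-\tfrac12\sin2\beta,\quad R=g\sin x-\tfrac12\sin2\xi,\quad P=h\sin(x-y)-\tfrac12\sin2(\xi-\beta),
\]
the phase equations are
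\[
\dot y=-(m_0+m_1)A+m_2(P-R),\qquad \dot x=-(m_0+m_2)R-m_1(P+A).
\]
We first set $m_2=0$ and $G=1/\sqrt2$, and put $\sigma=m_1/m_0$. Let $0<\beta<\pi/4$. Let $\xi$ be the point near $\pi/4$ at which $\sin2x+\sigma\sin2(x-\beta)$ is largest, so that $\xi=\frac\pi4+\frac\sigma2\sin2\beta+O(\sigma^2)$.

{\em The slow system.} In the time $\tau=\kappa t$, the limit $\kappa\to0$ is the system
\[
a'=\cos y-a,\qquad g'=\cos x-g,\qquad h'=\cos(x-y)-h,
\]
with $y,x\in(0,\pi/2)$ determined by $A=0$ and $R+\sigma P=0$. When $\sigma=0$ we have $g'=\sqrt{1-1/(4g^2)}-g$, which is negative except for a double zero at $1/\sqrt2$. The other two eigenvalues at the fixed point are $\tan^2\beta-1$ and $-1$. So the fixed point is a nondegenerate saddle-node that repels on the side of smaller $g$. Its strong stable manifold lies in the plane $g=1/\sqrt2$. It contains the initial point $a=g=h=1/\sqrt2$, because $\sin\beta<1/\sqrt2<\cos\beta$.

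For small $\sigma$ the fixed point remains a saddle-node, since $\xi$ is a double root of the fixed point equation. Its strong stable manifold depends smoothly on $\sigma$ \cite{SSTC}. Near the unperturbed orbit it is therefore a graph $g=1/\sqrt2+\sigma\chi(a,h)+O(\sigma^2)$. On this graph the constraint gives $x=\frac\pi4-\sigma(\sqrt2\chi+2P)+O(\sigma^2)$. Substituting into the equation for $g$ gives $\chi'=\sqrt2P$ along the unperturbed orbit. At the fixed point $g=\cos\xi$, so $\chi=-\frac{\sqrt2}4\sin2\beta$ there. The value at the initial point is thus
\[
\chi_0=\sqrt2\Big(-\int_0^\infty P\,d\tau-\frac14\sin2\beta\Big).
\]

{\em The sign of $\chi_0$.} Put $\eta=\frac\pi4-\beta$, $\zeta=\frac\pi4-y$ and $f=\frac12\sin2\beta$. Along the unperturbed orbit, $\zeta$ increases from $\zeta_0=O(\eta^2)$ to $\eta$, and
\[
f\cot y\;\zeta'=\tfrac12(\cos2\zeta-\cos2\eta),\qquad -P=\tfrac12(\sin2\eta-\sin2\zeta)+h'\sin\zeta.
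\]
Since $h''+h'=(\cos\zeta)'$, the integral of $|h'|$ is bounded as $\eta\to0$. Therefore
\[
-\int_0^\infty P\,d\tau=\int_{\zeta_0}^{\eta}f\cot y\,\cot(\eta+\zeta)\,d\zeta+O(\eta)\ \longrightarrow\ \frac{\log2}2>\frac14.
\]
Fix $\beta$ so close to $\pi/4$ that $\chi_0>0$.

{\em Escape.} For small $\sigma>0$ the initial point now lies strictly on the repelling side of the strong stable manifold, at distance $O(\sigma)$ from it. Its orbit passes near the saddle-node and then follows the center manifold in the direction of decreasing $g$. The center manifold reduction holds in a neighborhood independent of $\sigma$ \cite{SSTC}. So there is a small $\rho>0$, independent of $\sigma$, such that at some finite time
\begin{equation}
0<g<1/\sqrt2-2\rho.
\label{eqn:escape}
\end{equation}
Up to this time the slaved phases are an exponentially stable equilibrium of the phase equations with frozen couplings, and at time zero they attract $(0,0)$. Both facts are clear for $\sigma=0$ and persist for small $\sigma$. By Tikhonov's theorem \cite{Kuehn}, the couplings of the full system converge to those of the slow system on this finite interval as $\kappa\to0$. Thus the full system also reaches (\ref{eqn:escape}) when $\kappa$ is small.

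With $\sigma$ and $\kappa$ fixed, this remains true under small changes of $G$ and the $m_i$. We may therefore take $G=1/\sqrt2+\varepsilon$, take $m_2=1/N$ with $N$ large, and round $m_1$ to a multiple of $1/N$.

{\em No return.} All couplings lie in $[-1,1]$, so $\dot x=\frac12-g\sin x+E$ with $E=O(\sigma+1/N)$. The function $W=g-\kappa(2\sin x+\delta\sin^2x)$ satisfies
\[
\dot W/\kappa=-g(1-\sin2x)-\delta\sin2x\,(\tfrac12-g\sin x)+O(|E|).
\]
Suppose that $\rho/2\le1/\sqrt2-g\le2\rho$. The first term is nonpositive and vanishes only where $\sin2x=1$, and the second term is negative there. For a small $\delta\in(0,1)$ depending only on $\rho$, their sum is thus at most $-c(\rho)<0$. Since $\rho$ was chosen before $\sigma$, $\kappa$ and $N$, we may assume that the error term is smaller than $c(\rho)$ and that $3\kappa<\rho/2$.

Then $W$ cannot cross the level $1/\sqrt2-\rho$ upward. Once (\ref{eqn:escape}) has occurred, we have $g\le1/\sqrt2-\rho/2$ forever. The substitution $(x,g)\mapsto(x+\pi,-g)$ gives the same bound for $-g$. But a fixed point has $\sin2x=1+2E$, and hence $|g|=|\cos x|=1/\sqrt2+O(|E|^{1/2})$. For small $\sigma$ and large $N$, the solution therefore does not lock.
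\end{proof}

\section{Conclusions}

For the all-to-all Hebbian Kuramoto model started in phase with equal couplings, an initial coupling of $1/\alpha$ makes the existence of a fixed point equivalent to locking. Among conditions of the form $\gamma_0\ge c/\alpha$ valid for all $\alpha$, this is optimal to within a factor of $\sqrt2$ for every $N$. The value $1/\alpha$ is the coupling learned by identical oscillators in phase, so a network trained in this way withstands every sudden feasible detuning. For sufficiently large and nearly equal initial couplings the equivalence holds from almost all initial phases, although our proof does not make the constants $\Gamma$ and $\delta$ explicit.

We have not determined $c_N$ for $N\ge3$, or whether $\sup_Nc_N<1$. We also do not know whether the in-phase start leads to locking for all feasible frequencies when the couplings $\gamma_{ij}(0)\ge1/\alpha$ are arbitrary.

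\end{document}
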